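# An Iterated Logarithm in the Sample Complexity of Learning Good Edit Similarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GESL method of Bellet, Habrard and Sebban learns edit costs with a generalization guarantee that does not depend on the alphabet. It fixes the edit script in advance and regularizes the costs towards zero. We determine how far such a guarantee can be improved and extended. Let the strings have length at most $W$, with $W$ large, and let the nonnegative costs lie within Frobenius distance $B\ge W^{-1/2}$ of a reference matrix. We fix the accuracy and the goodness parameters, take the worst case over alphabets, and do not limit computation. With a fixed script, $\Theta(B^2W^2)$ examples are necessary and sufficient. With the true edit distance, whose script depends on the costs, the same holds when the reference is zero. When the reference is the Levenshtein matrix scaled by $8/W$, however, every learner needs $\Omega(B^2W^2\log\log W)$ examples, and this many suffice for every reference. The lower bound comes from a word that is close in edit distance to all of its relabelings.

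**Keywords:** Edit Similarity Learning, Good Similarity Functions, Lower Bounds.

## 1 Introduction

An edit distance is only as useful as its costs, and several methods estimate these costs from data [1–4]. Their number grows quadratically with the alphabet. On large alphabets, one therefore wants guarantees that depend on the norm of the cost matrix and not on its size.

Bellet, Habrard and Sebban [1] obtained such a guarantee for GESL, a method based on the theory of $(\epsilon,\gamma,\tau)$-good similarities [5]. GESL makes two modeling choices. First, it applies the learned costs to the Levenshtein script, so that the edit function is linear in the costs. Second, it penalizes the distance from the costs to the zero matrix. Both invite generalization. One would like to use the cheapest script under the learned costs, and to regularize towards costs that are already sensible, such as those of Levenshtein.

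In this article, we find the statistical price of these two extensions. For strings of length at most $W$, costs in a ball of radius $B\ge W^{-1/2}$, and fixed accuracy and goodness parameters, the worst-case sample complexity in the setting of GESL is $\Theta(B^2W^2)$. Either extension alone leaves this order unchanged. Together they raise it to $\Theta(B^2W^2\log\log W)$, already for Levenshtein costs scaled by $8/W$. The lower bound applies to every learning algorithm. The upper bounds use empirical risk minimization, which we do not claim to be efficient.

Section 2 gives the definitions and discusses earlier work. Section 3 states the main theorem, constructs the hard problems and derives the matching guarantees. Section 4 lists open questions. The lemmas are proven in the appendices.

## 2 Notations and Related Work

Let $X$ be the set of strings of length at most $W\ge16$ over a finite alphabet $\mathcal A$. A learning problem is a distribution $P$ on $X\times\{-1,1\}$. We write $[k]=\{1,\dots,k\}$, $[t]_+=\max(0,t)$, $\|\cdot\|$ for the Frobenius norm, and $\mathrm{lcs}$ for the length of a longest common subsequence. The letter $c$ denotes positive absolute constants.

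### 2.1 Learning with Good Similarity Functions

**Definition 1 (Balcan et al. [5]).** A function $K:X\times X\to[-1,1]$ is *$(\epsilon,\gamma,\tau)$-good* for $P$ if there is a possibly random indicator $R$ of "reasonable" points such that $\Pr[R(x')]\ge\tau$ and
$$\mathbf E_{(x,\ell)}[1-\ell g(x)/\gamma]_+\le\epsilon,\qquad\text{where } g(x)=\mathbf E_{(x',\ell')}[\ell'K(x,x')\mid R(x')].$$

A known good similarity yields a classifier with error close to $\epsilon$ [5]. Here the learner knows only that some member of a family is good.

### 2.2 String Edit Similarity Learning

Let $\$$ be the empty symbol. An *operation* is a pair $(a,a')\ne(\$,\$)$ of elements of $\mathcal A\cup\{\$\}$. A *script* from $x$ to $x'$ is a sequence of operations whose first components spell $x$ and whose second components spell $x'$. It has at most $2W$ operations. A *cost matrix* $C$ has nonnegative entries $C_{a,a'}$, and the cost of a script is the sum of the costs of its operations. We compare two definitions of the edit function $e_C(x,x')$:

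- with a *fixed script*, it is the cost under $C$ of a Levenshtein script chosen independently of $C$, as in GESL;
- with *optimal scripts*, it is the least cost under $C$ of any script.

In both cases we follow [1] and set $K_C=2\exp(-e_C)-1$.

The matrix returned by GESL satisfies $\|C\|\le B$, where $B^2$ is inversely proportional to the regularization parameter [1, Lemma 5]. For $N$ examples, the leading term of its stability bound has order $B^2W^2/\sqrt N$. The later version [2] also fixes the script.

For alignments that depend on their parameters, Balcan et al. [6] prove pseudo-dimension bounds, which grow with the number of parameters. Alphabet-free upper bounds can be deduced from Zhang's sup-norm covering numbers [7], since a pair of strings uses only $O(W^2)$ entries of $C$. This route loses factors logarithmic in $W$ and in the sample size. Magen and Shamir [8] showed that a nonzero reference matrix can change norm-based sample complexity, using specially constructed Lipschitz functions. We find such a dependence in the edit distance itself and determine its order.

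Our construction uses a generalized Morse word [9]. It is known in ergodic theory that recursively built words of this kind can be aligned almost perfectly [10]. In particular, Best and Peres [11] prove that any two words of length $n$ generated by a primitive substitution have a common subsequence of length $n-o(n)$. We need a quantitative version, which handles all $k!$ relabelings of $k$ letters at length $\exp(k^{O(1)})$.

## 3 The Sample Complexity of Good Edit Similarities

### 3.1 Problem Formulation

For a reference cost matrix $C_0$, let $\mathcal B(C_0,B)$ be the set of cost matrices $C$ with $\|C-C_0\|\le B$. Let $C_{\rm Lev}$ have zero diagonal and all other entries equal to $8/W$. A scaling of this order keeps $K_C$ away from $-1$ on strings at Levenshtein distance of order $W$.

Fix $\gamma,\tau\in(0,1/2]$ and an accuracy $\epsilon_1\in(0,1/10]$.

**Definition 2.** The *sample complexity* of $\mathcal B(C_0,B)$ is the least $N$ for which some learner has the following property. For every $P$ and $\epsilon\ge0$ such that $K_C$ is $(\epsilon,\gamma,\tau)$-good for some $C\in\mathcal B(C_0,B)$, the learner has expected error at most $\epsilon+\epsilon_1$ when given $N$ independent examples from $P$.

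The learner may be randomized, use unlimited time and output any classifier.

**Theorem 1.** *For all sufficiently large $W$ and all $B\ge W^{-1/2}$, the supremum of the sample complexity over finite alphabets is as follows. The implied constants depend only on $\gamma,\tau,\epsilon_1$.*

| Reference | Fixed script | Optimal scripts |
|---|---|---|
| $C_0=0$ | $\Theta(B^2W^2)$ | $\Theta(B^2W^2)$ |
| $C_0=C_{\rm Lev}$ | $\Theta(B^2W^2)$ | $\Theta(B^2W^2\log\log W)$ |
| worst $C_0$ | $\Theta(B^2W^2)$ | $\Theta(B^2W^2\log\log W)$ |

The fixed-script column follows from standard arguments for linear classes and is included for comparison. The theorem is proven in Section 3.3, once both sides are in place.

### 3.2 The Lower Bound

In this section $e_C$ uses optimal scripts. By setting $k$ substitution costs to zero, we can store a permutation of $k$ letters, that is, about $k\log k$ bits. The difficulty is to read these bits back with a constant margin, because scripts preserve the order of the letters. The following word removes this obstacle. Permutations act on words letter by letter, and we put $\eta=1/128$.

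**Lemma 1.** *For every $k\ge2$ there is a word $w\in[k]^n$, with $\ln n=O(k^3\log^2k)$, in which all letters are equally frequent and such that $\mathrm{lcs}(\pi(w),w)\ge(1-\eta)n$ for every permutation $\pi$ of $[k]$.*

We also use the Gilbert–Varshamov bound for permutations.

**Lemma 2.** *Let $k$ be a multiple of 4 and let $m=\lfloor\log_2((k/4)!)\rfloor$. There are permutations $\pi_0,\dots,\pi_{2^m-1}$ of $[k]$, any two of which agree on at most $k/4$ letters.*

**Parameters.** Take $k=4\lfloor(\ln W)^{1/4}/4\rfloor$, and take $w,n,m,\pi_v$ from the two lemmas. Set
$$M=2^m/\eta,\qquad \lambda=\Big\lfloor\frac W{2Mn}\Big\rfloor,\qquad W'=2\lambda Mn,\qquad H=\Big\lfloor\frac{B^2W^2}{256k}\Big\rfloor .$$
Then $m$, $M$ and $n$ are all $W^{o(1)}$, so $W'=(1-o(1))W$. For each $v$, fix an order-preserving matching $\mathcal M_v\subseteq[n]^2$ of size at least $(1-\eta)n$ such that $w_j=\pi_v(w_i)$ for all $(i,j)\in\mathcal M_v$.

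**Strings.** The alphabet consists of the following distinct symbols:

- the letters $\alpha\in[k]$, and a copy $a^h_\alpha$ of each for every $h\in[H]$;
- the *markers* $p^b_{s,i}$ and $q_{t,j}$, for $b\in[m]$, $s,t\in[M]$ and $i,j\in[n]$.

Writing products for concatenation, we define one landmark $y$ and $Hm$ examples $x^{h,b}$, all of length $W'$:
$$y=\prod_{t=1}^M\prod_{j=1}^n\big(q_{t,j}\,w_j\big)^\lambda,\qquad x^{h,b}=\prod_{s=1}^M\prod_{i=1}^n\big(p^b_{s,i}\,a^h_{w_i}\big)^\lambda .$$
The factors indexed by $(t,j)$ and $(s,i)$ are called *cells*.

**Costs.** Let $u=(u_1,\dots,u_H)$, where each $u_h\in\{0,\dots,2^m-1\}$ is also viewed as a string of $m$ bits. We declare the following substitutions *free*, in both directions:

1. $p^b_{s,i}\leftrightarrow q_{s+v,j}$, whenever $0\le v<2^m$, bit $b$ of $v$ is 1, $s+v\le M$ and $(i,j)\in\mathcal M_v$;
2. $a^h_\alpha\leftrightarrow\pi_{u_h}(\alpha)$, for all $h$ and $\alpha$.

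The second rule stores $u$. The first offers $x^{h,b}$ one alignment for each value $v$ whose bit $b$ is 1. It is shared by all $h$, so it uses little of the norm budget.

**Lemma 3.** *If bit $b$ of $u_h$ is 1, some script from $x^{h,b}$ to $y$ has at most $W'/32$ non-free operations. If it is 0, every such script has at least $W'/4$ non-free operations.*

**Theorem 2.** *Let $W$ be sufficiently large and $B\ge W^{-1/2}$. Over an alphabet of size $O(B^2W^2)$, there are strings $y,x_1,\dots,x_D\in X$, with $D\ge cB^2W^2\ln\ln W$, that have the following property. For every $\ell\in\{-1,1\}^D$, some symmetric $C\in\mathcal B(C_{\rm Lev},B)$ satisfies, with optimal scripts,*
$$K_C(y,y)=1\qquad\text{and}\qquad \ell_iK_C(x_i,y)\ge1/2\quad\text{for all } i. \tag{1}$$

*Proof.* Use the $D=Hm$ strings $x^{h,b}$. We have $B^2W^2\ge W$, $m=\Theta(k\log k)$ and $\log k=\Theta(\log\log W)$. This gives the bound on $D$, and shows that the alphabet size $(H+1)k+(m+1)Mn$ is $O(B^2W^2)$.

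Given the labels, let bit $b$ of $u_h$ be 1 exactly when $x^{h,b}$ is positive. Obtain $C$ from $C_{\rm Lev}$ by setting the cost of every free substitution to zero. For large $W$,
$$\|C-C_{\rm Lev}\|^2\le\frac{64}{W^2}\cdot2\,(mM^2n^2+Hk)\le W^{-2+o(1)}+\frac{B^2}2\le B^2 .$$

The strings $x^{h,b}$ and $y$ share no symbol, so each non-free operation between them costs $8/W$. By Lemma 3, $e_C(x^{h,b},y)\le1/4$ for a positive example, while $e_C(x^{h,b},y)\ge2W'/W\ge3/2$ for a negative one. Finally, $2e^{-1/4}-1>1/2$, $2e^{-3/2}-1<-1/2$, and $e_C(y,y)=0$. $\square$

### 3.3 Theoretical Guarantees

We first bound the covering numbers of the edit functions, and then turn a cover into a learner.

For a distribution $Q$ on $X\times X$, let $d_Q(C,C')=(\mathbf E_Q(e_C-e_{C'})^2)^{1/2}$. Let $\mathcal N(\rho)$ be the maximum over $Q$ of the least size of a subset of $\mathcal B(C_0,B)$ that covers $\mathcal B(C_0,B)$ within $d_Q$-distance $\rho$.

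For a real matrix $U$, let $\|U\|_{x,x'}$ be the maximum, over scripts from $x$ to $x'$, of the sum of $|U_{a,a'}|$ over the operations of the script. This is a seminorm, and
$$|e_C(x,x')-e_{C'}(x,x')|\le\|C-C'\|_{x,x'}. \tag{2}$$

Let $G$ be a matrix of independent standard Gaussians. Bounding every operation by the largest relevant entry of $G$ gives $\mathbf E\|G\|_{x,x'}=O(W\sqrt{\log W})$. The order constraint on scripts gives much more.

**Lemma 4.** *For every alphabet and all $x,x'\in X$, $\ \mathbf E\|G\|_{x,x'}^2\le cW^2\ln\ln W$.*

Around the zero matrix, the nonnegativity of the costs removes the extra factor altogether.

**Lemma 5.** *With optimal scripts and $C_0=0$, $\ \ln\mathcal N(\rho)\le256B^2W^2/\rho^2$ for all $\rho>0$.*

For other references we rely on a classical inequality.

**Theorem 3 (dual Sudakov inequality [12], [13, Section 3.3]).** *Let $p$ be a seminorm on $\mathbb R^d$ and $G$ a standard Gaussian vector. A Euclidean ball of radius $B$ can be covered by at most $\exp(cB^2(\mathbf E\,p(G))^2/\rho^2)$ balls of $p$-radius $\rho$.*

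**Theorem 4.** *Let $\omega=1$ if the script is fixed or $C_0=0$, and let $\omega=\ln\ln W$ otherwise. For every alphabet and all $B,\rho>0$,*
$$\ln\mathcal N(\rho)\le c\,\omega B^2W^2/\rho^2 .$$

*Proof.* With optimal scripts, put $p(U)=(\mathbf E_Q\|U\|_{x,x'}^2)^{1/2}$. By (2), $d_Q(C,C')\le p(C-C')$. By Jensen's inequality and Lemma 4, $(\mathbf E\,p(G))^2\le cW^2\ln\ln W$. Apply Theorem 3 with radius $\rho/2$, and pick a point of $\mathcal B(C_0,B)$ in each ball that meets this set.

With a fixed script, let $\#(x,x')$ be its matrix of operation counts. Argue in the same way with $p(U)=(\mathbf E_Q\langle U,\#(x,x')\rangle^2)^{1/2}$, for which $\mathbf E\,p(G)\le2W$. The remaining case is Lemma 5. $\square$

**Lemma 6.** *The sample complexity is $O(1+\ln\mathcal N(\gamma\epsilon_1/16))$, with a constant that depends only on $\gamma,\tau,\epsilon_1$.*

We now have everything needed for the main theorem.

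*Proof of Theorem 1.* The upper bounds follow from Theorem 4 and Lemma 6, since $B^2W^2\ge1$.

For the lower bounds, suppose that (1) can be achieved in $\mathcal B(C_0,B)$ for every $\ell\in\{-1,1\}^D$. Let $P_\ell$ give mass $1/2$ to $(y,1)$ and mass $1/(2D)$ to each $(x_i,\ell_i)$. With $y$ as the only reasonable point, the corresponding $K_C$ is $(0,\gamma,\tau)$-good.

Draw $\ell$ uniformly. A sample of size $N\le D$ misses a given $x_i$ with probability at least $1/2$, and the learner then mislabels $x_i$ with probability $1/2$. Its expected error is therefore at least $1/8>\epsilon_1$ for some $\ell$. Hence the sample complexity exceeds $D$.

Theorem 2 now gives the two entries containing $\log\log W$. For the others, take $D=\lfloor B^2W^2/64\rfloor$, distinct letters $a_0,\dots,a_D$, and the strings $y=a_0^W$ and $x_i=a_i^W$.

- If $C_0=0$, set $C_{a_i,a_0}=C_{a_i,\$}=2/W$ for negative $i$, and set all other entries to zero. Every script from $x_i$ to $y$ costs 0 if $i$ is positive and 2 otherwise.
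- If $C_0=C_{\rm Lev}$, change $C_{a_i,a_0}$ to zero for positive $i$. The Levenshtein script consists of $W$ substitutions. It costs 0 if $i$ is positive and 8 otherwise.

In both cases $\|C-C_0\|^2\le64D/W^2\le B^2$, and (1) holds. $\square$

Theorem 4 also yields a generalization bound for the similarity itself, of the kind proven in [1].

**Corollary 1.** *Let $V(e,\ell,\ell')\in[0,1]$ be 1-Lipschitz in $e$. Let $L(C)$ be the expectation of $V(e_C(x,x'),\ell,\ell')$ over two independent examples, and let $L_T(C)$ be its average over all ordered pairs of distinct indices in a sample of size $N\ge2$. With probability at least $1-\delta$, every $C\in\mathcal B(C_0,B)$ satisfies*
$$|L(C)-L_T(C)|\le c\,\frac{(1+BW\sqrt\omega)\ln N+\sqrt{\ln(1/\delta)}}{\sqrt N}.$$

*Proof.* The statistic $L_T$ is an average, over orderings of the sample, of means of $\lfloor N/2\rfloor$ independent pairs. By Jensen's inequality, its expected uniform deviation is at most that of one such mean (see [14]). Symmetrization and Dudley's entropy integral [13] bound the latter by
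$$cN^{-1/2}\Big(1+\int_{N^{-1/2}}^1\sqrt{\ln\mathcal N(\rho)}\,d\rho\Big).$$
Apply Theorem 4, and then McDiarmid's inequality with differences $2/N$. $\square$

After multiplication by $\gamma/2$, the loss $[1-\ell\ell'K_C/\gamma]_+$ that motivates GESL satisfies these assumptions.

### 3.4 Discussion on the Construction

**Metric costs.** The lower bound does not rely on violations of the triangle inequality. Scale the Levenshtein costs by $6/(5W)$ instead of $8/W$, and halve the cost of each free substitution instead of cancelling it. The norm estimate still holds. The matrix $C$ is now a metric, since its off-diagonal entries differ by a factor of at most two.

By Lemma 3, positive examples have $e_C\le\frac65(\frac12+\frac1{32})$ and negative ones have $e_C\ge\frac65(\frac12+\frac18)W'/W$. For large $W$, this gives (1) with margin $1/20$. So for this reference and $\gamma\le1/20$, the lower bound holds even if $C$ is promised to be a metric.

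**Trees.** The proofs of the upper bounds still apply when the minimum defining $e_C$ ranges over a nonempty subset of the scripts, chosen independently of $C$. An edit mapping between ordered trees is a script between their preorder strings, and paths behave exactly as strings. The optimal-script column of Theorem 1 therefore holds for ordered trees with at most $W$ nodes.

**The length of the word.** The length in Lemma 1 is optimal up to the power of $k$ in the exponent.

**Proposition 1.** *Let $k$ be large and let $w\in[k]^n$ have equally frequent letters. If $\mathrm{lcs}(\pi(w),w)\ge n/2$ for every permutation $\pi$, then $\mathbf E\|G\|_{w,w}\ge cn\sqrt{\ln k}$ and $n\ge\exp(k^c)$.*

*Proof.* For $\alpha=1,\dots,\lceil3k/4\rceil$ in turn, let $\pi(\alpha)$ maximize $|G_{\alpha,\pi(\alpha)}|$ among the unused letters, of which there are at least $k/4$. Complete $\pi$ arbitrarily. A standard Gaussian exceeds $\sqrt{\ln k}$ with probability $k^{-1/2-o(1)}$, so all these maxima exceed $\sqrt{\ln k}$ with probability $1-o(1)$.

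A common subsequence of $\pi(w)$ and $w$ of length at least $n/2$ gives a script from $w$ to $w$ that uses these entries at least $n/4$ times. This proves the first claim. Lemma 4 with $W=n$ then gives $\ln\ln n\ge c\ln k$. $\square$

Applied to the word of Section 3.2 repeated $\lfloor W/n\rfloor$ times, the proposition also shows that Lemma 4 is tight.

## 4 Conclusion and Future Work

We determined the alphabet-free sample complexity of learning a good edit similarity, for fixed $\gamma,\tau,\epsilon_1$ and $B\ge W^{-1/2}$. Under the regularizer of GESL, fixing the script does not improve its order. Around the scaled Levenshtein costs, fixing the script saves a factor of exactly $\Theta(\log\log W)$, and no reference makes the saving larger. The separation is asymptotic, and our construction requires very long strings.

Three questions remain open. We have not optimized the dependence on $\gamma$, $\tau$ and $\epsilon_1$. We do not know under which assumptions the optimal-script bounds can be reached in polynomial time. Finally, the shortest word with the properties of Lemma 1 has length between $\exp(k^c)$ and $\exp(k^{3+o(1)})$, and the right exponent is unknown.

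## A Appendices

### A.1 Proof of Lemma 1

Let $\sigma$ be the transposition $(1\,2)$, and put $J=\lceil k^2\ln(2k/\eta)\rceil$ and $r=2J/\eta$. Start from the one-letter word $w^{(0)}=1$ and define
$$w^{(j+1)}=\prod_{\varphi}\Big(\varphi(w^{(j)})\ \varphi\sigma(w^{(j)})\Big)^r,$$
where $\varphi$ runs over the permutations of $[k]$ in a fixed order. Let $w=w^{(J)}$. Its letters are equally frequent, because every $\varphi$ occurs. Its length is $n=(2r\,k!)^J$, so $\ln n=O(k^3\log^2k)$.

Let $d_j(\pi)=1-\mathrm{lcs}(\pi(w^{(j)}),w^{(j)})/|w^{(j)}|$, and let $|\pi|$ be $k$ minus the number of cycles of $\pi$. We prove by induction on $j$ that, for all $\pi$,
$$d_j(\pi)\le|\pi|(1-k^{-2})^j+j/r. \tag{3}$$
This holds for $j=0$, since $|\pi|\ge1$ unless $\pi$ is the identity.

For the inductive step, align the block indexed by $\varphi$ in $\pi(w^{(j+1)})$ with the same block in $w^{(j+1)}$. Put $\psi=\varphi^{-1}\pi\varphi$. After relabeling both blocks by $\varphi^{-1}$, they read
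$$\big(\psi(w^{(j)})\ \psi\sigma(w^{(j)})\big)^r\qquad\text{and}\qquad\big(w^{(j)}\ \sigma(w^{(j)})\big)^r .$$
Each consists of $2r$ pieces. We distinguish two cases.

1. If 1 and 2 lie in different cycles of $\psi$, pair the pieces in order. Each pair loses a fraction $d_j(\psi)$ or $d_j(\sigma\psi\sigma)$ of its length, and $|\psi|=|\sigma\psi\sigma|=|\pi|$.
2. If they lie in the same cycle, shift by one piece, which discards a fraction $1/(2r)$ of the block. Each remaining pair loses a fraction $d_j(\sigma\psi)$ or $d_j(\psi\sigma)$. Multiplication by $\sigma$ splits the cycle, so $|\sigma\psi|=|\psi\sigma|=|\pi|-1$.

The second case occurs when $\varphi(1)$ and $\varphi(2)$ lie in the same cycle of $\pi$. If these cycles have lengths $l_1,l_2,\dots$, the proportion of such $\varphi$ is
$$\frac{\sum_il_i(l_i-1)}{k(k-1)}\ge\frac{\sum_i(l_i-1)}{k^2}=\frac{|\pi|}{k^2}.$$
Averaging over the blocks gives
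$$d_{j+1}(\pi)\le\Big(|\pi|-\frac{|\pi|}{k^2}\Big)(1-k^{-2})^j+\frac jr+\frac1{2r},$$
which proves (3). Hence $d_J(\pi)\le ke^{-J/k^2}+J/r\le\eta$. $\square$

### A.2 Proof of Lemma 2

At most $\binom k{k/4}(3k/4)!=k!/(k/4)!$ permutations agree with a given one on $k/4$ letters or more. Repeatedly select a permutation and discard all those that agree with it on so many letters. This selects at least $(k/4)!\ge2^m$ permutations. $\square$

### A.3 Proof of Lemma 3

Suppose that bit $b$ of $v=u_h$ is 1. For all $s\le M-v$ and $(i,j)\in\mathcal M_v$, align cell $(s,i)$ of $x^{h,b}$ with cell $(s+v,j)$ of $y$, symbol by symbol. These substitutions preserve the order. They are free, by the first rule for the markers and by the second for the other symbols, since $w_j=\pi_v(w_i)$. They cover a fraction at least $(1-\eta)^2\ge1-2\eta$ of each string. Deleting and inserting the rest takes at most $4\eta W'=W'/32$ operations.

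Suppose now that bit $b$ of $u_h$ is 0, and fix any script. Split $x^{h,b}$ into $W'/2$ *dominoes*, each made of a marker and the next symbol. Call a domino *clean* if it is read by two consecutive free operations. If a domino is not clean, the portion of the script from its first symbol to its second, inclusive, contains a non-free operation. These portions are disjoint. It therefore suffices to show that at most $W'/4$ dominoes are clean.

Consider a clean domino in cell $(s,i)$. Its marker is replaced by some $q_{t,j}$, and its second symbol by the next symbol of $y$, which is $w_j$. Put $v=t-s$. By the first rule, $w_j=\pi_v(w_i)$ and bit $b$ of $v$ is 1, so $v\ne u_h$. By the second rule, $w_j=\pi_{u_h}(w_i)$.

Thus $\pi_v$ and $\pi_{u_h}$ agree on $w_i$. They agree on at most $k/4$ letters, each occurring $n/k$ times in $w$. A given pair $(s,t)$ therefore accounts for at most $\lambda n/4$ clean dominoes. Along the script, both $s$ and $t$ are nondecreasing, so fewer than $2M$ pairs $(s,t)$ occur. The total is at most $2M\lambda n/4=W'/4$. $\square$

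### A.4 Proof of Lemma 4

Let $\nu$ be the integer with $2W\le2^\nu<4W$. Put $\mu=\nu^2$, $\theta=2\sqrt{\ln(\mu+1)}\ge2$, and $Y_{a,a'}=[\,|G_{a,a'}|-\theta\,]_+$. Since $\Pr[|G_{a,a'}|>t]\le e^{-t^2/2}$,
$$\mathbf E\,e^{Y_{a,a'}}\le1+\int_0^\infty e^{s-(\theta+s)^2/2}\,ds\le1+e^{-\theta^2/2}=1+(\mu+1)^{-2}.$$

For a string $z$, let $F(z)$ consist of $\$$ and of the letters of $z$ that occur at least $|z|/\mu$ times. Then $|F(z)|\le\mu+1$. Let $Z(z,z')$ be the sum of $Y_{a,a'}$ over $F(z)\times F(z')$. By independence, $\mathbf E\,e^{Z(z,z')}\le e$.

Let $Z^*$ be the maximum of $Z(z,z')$ over contiguous, possibly empty, substrings $z$ of $x$ and $z'$ of $x'$. There are at most $(W+1)^4$ such pairs, so Jensen's inequality gives
$$\mathbf E\,Z(x,x')\le1,\qquad \mathbf E\,Z^*\le1+4\ln(W+1)\le4\nu. \tag{4}$$

Take any script and pad it with empty slots to length $2^\nu$. A *block* is a dyadic interval $S$ of slots. It reads substrings $z_S$ of $x$ and $z'_S$ of $x'$, each of length at most $|S|$. Say that an operation is *frequent* in $S$ if it fills at least $|S|/\mu$ slots of $S$. It then belongs to $F(z_S)\times F(z'_S)$.

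Charge each nonempty slot to the largest block that contains it and in which its operation is frequent. Such a block exists, because the slot alone qualifies. We now sum $Y$ along the script.

- The slots charged to the whole interval contribute at most $2W\,Z(x,x')$.
- An operation charged to any other block $S$ is not frequent in the parent of $S$, so it fills fewer than $2|S|/\mu$ slots of $S$. The slots charged to $S$ thus contribute at most $2|S|Z^*/\mu$.

There are $\nu$ levels of proper blocks, each of total size less than $4W$. Since $|G_{a,a'}|\le\theta+Y_{a,a'}$ and the script was arbitrary,
$$\|G\|_{x,x'}\le2W\theta+2W\,Z(x,x')+8WZ^*/\nu .$$
By (4), $\mathbf E\|G\|_{x,x'}\le2W\theta+34W\le cW\sqrt{\ln\ln W}$.

Finally, $\|\cdot\|_{x,x'}$ is $2W$-Lipschitz for the Frobenius norm. By the Gaussian Poincaré inequality, the variance of $\|G\|_{x,x'}$ is at most $4W^2$. $\square$

### A.5 Proof of Lemma 5

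We adapt the device of passing to a spread subfamily, familiar from work on the sunflower lemma [15].

Fix $Q$, and take a nonempty subset of $\mathcal B(0,B)$ whose members are at pairwise $d_Q$-distance more than $\rho$. A maximal such set is a cover, so it suffices to bound its size.

Put $\zeta=\rho/(16W)$ and replace each member $C$ by the integer matrix $A=\lfloor C/\zeta\rfloor$. Since $|e_C/\zeta-e_A|\le2W$, the resulting matrices are at pairwise distance more than $16W-4W=12W$. In particular they are distinct. Call their set $\mathcal V$, and write $|A|$ for the sum of the entries of $A$. By integrality, every $A\in\mathcal V$ satisfies $|A|\le\|A\|^2\le s$, where $s=256B^2W^2/\rho^2$.

For a nonnegative integer matrix $U$, let $\mathcal V_U=\{A\in\mathcal V: A\ge U\text{ entrywise}\}$. Choose $U$ to maximize $2^{|U|}|\mathcal V_U|$. Then $\mathcal V_U$ is nonempty, so $|U|\le s$. Comparison with the zero matrix gives $|\mathcal V|\le2^s|\mathcal V_U|$.

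Let $A$ be uniform in $\mathcal V_U$. Comparing $U$ with the matrix obtained by adding $j$ to one entry, we get $\Pr[(A-U)_{a,a'}\ge j]\le2^{-j}$. Hence
$$\mathbf E\,(A-U)_{a,a'}^2\le\sum_{j\ge1}(2j-1)2^{-j}=3 .$$

For given $x,x'$, take a script that is optimal for $U$. The difference $e_A(x,x')-e_U(x,x')$ is nonnegative, and is at most the cost of this script under $A-U$. The script does not depend on $A$ and has at most $2W$ operations. By Minkowski's inequality, the difference has second moment at most $12W^2$. Averaging over $Q$ gives $\mathbf E\,d_Q(A,U)^2\le12W^2$.

For an independent copy $A'$, it follows that $\mathbf E\,d_Q(A,A')^2\le48W^2$. If $|\mathcal V_U|\ge2$, then $A\ne A'$ with probability at least $1/2$, and the same expectation is at least $72W^2$. Therefore $|\mathcal V_U|=1$ and $|\mathcal V|\le2^s$. $\square$

### A.6 Proof of Lemma 6

We combine the landmark sampling of [5] with empirical risk minimization. Let $r=\lceil16/(\gamma\epsilon_1)^2\rceil$ and $d=\lceil4r/(\tau\epsilon_1)\rceil$. Use the first $d$ examples $(x'_j,\ell'_j)$ to form the class $\mathcal F$ of functions
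$$f(x)=\frac1r\sum_{j\in S}\ell'_jK_C(x,x'_j),\qquad S\subseteq[d],\quad|S|=r,\quad C\in\mathcal B(C_0,B).$$
On $N'$ further examples, minimize over $\mathcal F$ the empirical ramp loss $\min(1,[1-\ell f(x)/\gamma]_+)$, and output the sign of a minimizer. This loss is $1/\gamma$-Lipschitz in $f(x)$, and lies between the classification loss and the hinge loss.

Suppose that $K_C$ is $(\epsilon,\gamma,\tau)$-good. Extend the landmarks to an infinite independent sequence, and let $\hat g(x)$ be the average of $\ell'K_C(x,x')$ over its first $r$ reasonable members. For every $x$, we have $\mathbf E|\hat g(x)-g(x)|\le r^{-1/2}\le\gamma\epsilon_1/4$. The expected ramp risk of $\hat g$ is thus at most $\epsilon+\epsilon_1/4$.

By Markov's inequality, these $r$ members are among the first $d$ except with probability at most $r/(\tau d)\le\epsilon_1/4$. So the least ramp risk in $\mathcal F$ has expectation at most $\epsilon+\epsilon_1/2$.

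Now condition on the landmarks and put $\mathcal N=\mathcal N(\gamma\epsilon_1/16)$. For each $S$, take $Q$ uniform on the pairs formed by one of the $N'$ examples and a landmark in $S$. Since $K_C$ is 2-Lipschitz in $e_C$, the losses of $\mathcal F$ have an empirical $L_1$ cover of radius $\epsilon_1/8$ and size at most $2^d\mathcal N$. By symmetrization and Massart's lemma [16, Chapter 26], the expected excess risk of the minimizer is at most
$$\frac{\epsilon_1}4+2\sqrt{\frac{2(d+\ln\mathcal N)}{N'}} .$$
This is at most $\epsilon_1/2$ for $N'=\lceil128(d+\ln\mathcal N)/\epsilon_1^2\rceil$. Hence $d+N'$ examples suffice. $\square$
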